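# The M/N Rule for Compressive Classification Is Always Optimistic

Claude

*Autonomous unpublished manuscript*

## Abstract

Projecting a noisy signal from $\mathbb R^N$ onto $M$ random directions is commonly treated as multiplying its signal-to-noise ratio (SNR) by $M/N$. We ask whether this rule can overstate the error of a compressive classifier, and by how much it can understate it. For any $n$ equally likely signals in white Gaussian noise, the mean error after a random projection is at least the error after shrinking the signal set by the mean factor by which one distance shrinks. This factor is below $\sqrt{M/N}$ and is best possible. The inequality holds for every $M$ and every SNR, and it fails for unequal priors. In the other direction, the rule understates the error by at most $C(\log n)^{3/2}/M$. The resulting threshold is sharp: with $o((\log n)^{3/2})$ measurements, the rule can predict an error tending to zero while the true error tends to one, even when all distances shrink by almost exactly the same factor.

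## 1 Introduction

A sensor that takes random linear measurements can be built before anyone knows which signals it will have to recognize. This flexibility has a cost when the input is noisy. A random orthoprojector from $\mathbb R^N$ to $\mathbb R^M$ keeps about $M/N$ of a signal's energy, while the noise variance in each coordinate stays the same.

Davenport, Wakin, and Baraniuk [1] quantified this cost for detection. For classification they pointed out that the Johnson-Lindenstrauss (JL) lemma [2] describes a nearly uniform *compaction* of the signal set by $\sqrt{M/N}$, which no renormalization can undo. This suggests predicting the error of a compressive classifier by that of an uncompressed classifier at $M/N$ times the SNR. We call this prediction the *$M/N$ rule*.

The compaction is not exactly uniform, however. Can its unevenness help? For two equally likely signals, Jensen's inequality says that on average it cannot. That argument does not extend to general signal sets. Above two dimensions the error probability need not be convex in the SNR, and a random scalar gain can reduce it [3, 4].

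We show that a random projection nevertheless never helps. Write $P_E(S)$ for the minimum error probability for a set $S$ of $n$ equally likely signals. For a random $M\times N$ orthoprojector $\Phi$ and a unit vector $u$, put $\kappa=\mathbb E\|\Phi u\|$. We prove that

$$
P_E\big(\sqrt{M/N}\,S\big)\;\le\; P_E(\kappa S)\;\le\;\mathbb E\,P_E(\Phi S)\;\le\; P_E\big(\sqrt{M/N}\,S\big)+C\,\frac{(\log n)^{3/2}}{M}.
$$

There are no assumptions on the energy, separation, or dimension of $S$. The middle inequality is the main result. The last one, with a matching example, shows that the rule is accurate for all signal sets in all dimensions precisely when $M\gg(\log n)^{3/2}$. The JL condition $M\gg\log n$ is not enough.

Section 2 develops a calculus for the probability of correct classification. Section 3 proves the main inequality, and Section 4 bounds the error of the rule. Section 5 compares these results with earlier work, and Section 6 lists some open questions.

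## 2 Error Probabilities and Gaussian Differentiation

Throughout, $S=(s_1,\dots,s_n)$ is a list of points in $\mathbb R^N$, with repetitions allowed. We take $n\ge2$ and write $L=\log n$ and $v_{ij}=s_i-s_j$. The noise $z$ is standard Gaussian with density $\varphi$; other noise levels are absorbed into $S$. The letter $C$ denotes absolute constants. A *random orthoprojector* is a Haar-distributed matrix with orthonormal rows.

Given $s_i+z$ with $i$ uniform, the optimal classifier is correct with probability

$$
P_C(S)=\frac1n\int\max_i\varphi(x-s_i)\,dx=\frac1n\,\mathbb E\max_i e^{X_i},\qquad X_i=\langle s_i,z\rangle-\tfrac12\|s_i\|^2, \tag{1}
$$

and $P_E=1-P_C$. The function $P_C$ is continuous and depends only on the Gram matrix of $S$. Also $P_C(aS)$ is nondecreasing in $a\ge0$, since a classifier can add noise. Because $\Phi z$ is again standard Gaussian, the optimal classifier that observes $\Phi(s_i+z)$ and knows $\Phi$ has error $P_E(\Phi S)$.

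To differentiate (1), we smooth the maximum. For $\beta\ge2$ let

$$
f(X)=\frac1n\Big(\sum_i e^{\beta X_i}\Big)^{1/\beta},\qquad \pi_i=\frac{e^{\beta X_i}}{\sum_j e^{\beta X_j}},\qquad F(S)=\mathbb Ef(X).
$$

Then $P_C\le F\le n^{1/\beta}P_C$. For distinct $i,j,k$,

$$
\partial_if=f\pi_i,\qquad \partial_i\partial_jf=-(\beta-1)f\pi_i\pi_j,\qquad \partial_i\partial_j\partial_kf=(\beta-1)(2\beta-1)f\pi_i\pi_j\pi_k. \tag{2}
$$

For a polynomial $Q$ in variables $\lambda_1,\dots,\lambda_n$, define the bracket

$$
[Q]=\mathbb E\,(Q(\partial)f)(X).
$$

In particular $w_{ij}:=-[\lambda_i\lambda_j]\ge0$ for $i\ne j$. Since $\sum_i\partial_if=f$, the bracket depends only on the restriction of $Q$ to the hyperplane $\sum_i\lambda_i=1$. All polynomial identities below are taken on this hyperplane. There we may treat $\lambda$ as a vector of signed probabilities, with mean and covariance

$$
\bar s=\sum_i\lambda_is_i,\qquad V=\sum_i\lambda_i(s_i-\bar s)(s_i-\bar s)^T=\sum_{i<j}\lambda_i\lambda_jv_{ij}v_{ij}^T .
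$$

For positive definite $\Lambda$, let $[Q]_\Lambda$ be the bracket in which $X$ is formed from the list $\Lambda^{1/2}S$. This $X$ has covariances $s_i^T\Lambda s_j$ and means $-s_i^T\Lambda s_i/2$. Every derivative of $f$ is bounded by a multiple of $f$, so the Gaussian differentiation formula [5] applies. For fixed $Q$ and symmetric $H$ it gives

$$
\frac{d}{d\epsilon}\Big|_{\epsilon=0}[Q]_{\Lambda+\epsilon H}=\frac12\Big[Q\cdot\Big(\bar s^TH\bar s-\sum_i\lambda_is_i^THs_i\Big)\Big]_\Lambda=-\frac12\,[Q\operatorname{tr}(HV)]_\Lambda, \tag{3}
$$

where $\bar s$ and $V$ are still formed from $S$.

For a unit vector $\theta$, set

$$
A=\theta^TV\theta,\qquad B=\operatorname{tr}V-A,\qquad K=\|V\theta\|^2-A^2 .
$$

We need two facts about these polynomials. The first comes from places where three decision regions meet.

**Lemma 2.1** *Every principal $2\times2$ minor of $V$ is a nonnegative combination of monomials $\lambda_i\lambda_j\lambda_k$ with distinct indices. Consequently $[AB-K]_\Lambda\ge0$.*

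**Proof:** The minor in coordinates $a,b$ equals $\det\sum_i\lambda_iu_iu_i^T$, where $u_i=(1,s_{ia},s_{ib})^T$. By the Cauchy-Binet formula this is $\sum_{i<j<k}\lambda_i\lambda_j\lambda_k\det(u_i,u_j,u_k)^2$. In an orthonormal basis beginning with $\theta$, we have $AB-K=\sum_{b\ge2}(V_{11}V_{bb}-V_{1b}^2)$. Now use (2). □

The second fact uses the equal priors, which place each decision boundary midway between two signals. In limits as $\beta\to\infty$, the list $S$ is fixed. An $o(1)$ term is uniform over $\theta$ and over the lists $\Lambda^{1/2}S$, with $\Lambda$ in any compact set of positive definite matrices.

**Lemma 2.2** *As $\beta\to\infty$,*

$$
[\,4A^2+2AB+2K-4A\,]=-\sum_{i<j}w_{ij}\langle\theta,v_{ij}\rangle^2\|v_{ij}\|^2+o(1). \tag{4}
$$

**Proof:** Let $\psi_i=\langle\theta,s_i-\bar s\rangle^2$ and $q_i=\|s_i-\bar s\|^2$. Expanding about $\bar s$ gives

$$
\sum_{i<j}\lambda_i\lambda_j\langle\theta,v_{ij}\rangle^2\|v_{ij}\|^2=\sum_{i<j}\lambda_i\lambda_j(\psi_i-\psi_j)(q_i-q_j)+2A\operatorname{tr}V+2\|V\theta\|^2. \tag{5}
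$$

The last two terms add up to $4A^2+2AB+2K$.

Fix $i<j$ with $v=v_{ij}\neq0$, and let $c=(s_i+s_j)/2$. Then

$$
(\psi_i-\psi_j)(q_i-q_j)=4\langle\theta,v\rangle\langle\theta,\bar s-c\rangle\langle v,\bar s-c\rangle .
$$

On functions of $X=X(z)$, the operator $\bar s(\partial)$ acts as $\nabla_z$. Also $\langle v,z-c\rangle=X_i-X_j$. Two Gaussian integrations by parts therefore give

$$
[\lambda_i\lambda_j(\psi_i-\psi_j)(q_i-q_j)]=-4\langle\theta,v\rangle^2[\lambda_i\lambda_j]+4\langle\theta,v\rangle\,\mathbb E\big(\langle\theta,z-c\rangle(X_i-X_j)\,\partial_i\partial_jf\big).
$$

We have $|\partial_i\partial_jf|\le\beta e^{-\beta|X_i-X_j|}\max_ke^{X_k}$, and the density of $X_i-X_j$ is at most $1/\|v\|$. By Cauchy-Schwarz, the last expectation is $O(\beta^{-1/2})$, with the stated uniformity. Hence the sum on the right of (5) has bracket $-4[A]+o(1)$. Taking brackets in (5) proves (4). □

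## 3 Projection versus Uniform Compaction

### 3.1 Attenuating One Direction

We first weaken a single random direction continuously. Let $N\ge2$ and $m=N-1$, and let $\theta$ be uniform on the unit sphere. For $\alpha,\mu>0$ define

$$
\Lambda=\alpha(I-\theta\theta^T)+\mu\,\theta\theta^T,\qquad G(\alpha,\mu)=\mathbb E_\theta F(\Lambda^{1/2}S).
$$

Let $G_\infty$ be the same function with $P_C$ in place of $F$. Then $G_\infty(a^2,a^2)=P_C(aS)$, while $G_\infty(1,0)$ is the mean success probability after a random projection to $\mathbb R^{N-1}$.

Write $p=\partial_\mu G$, $r=\partial_\alpha G/m$, and $D=-\frac14\mathbb E[K]_\Lambda$. By (3),

$$
p=-\tfrac12\mathbb E[A]_\Lambda,\qquad r=-\tfrac1{2m}\mathbb E[B]_\Lambda,\qquad \partial_\mu p=\tfrac14\mathbb E[A^2]_\Lambda,\qquad \partial_\alpha p=m\,\partial_\mu r=\tfrac14\mathbb E[AB]_\Lambda .
$$

Since $w_{ij}\ge0$, both $p$ and $r$ are nonnegative.

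As a function of $\theta$ on the sphere, $A$ has gradient $2(I-\theta\theta^T)V\theta$ and Laplacian $2(B-mA)$. By (3), the spherical gradient of $[\lambda_i\lambda_j]_\Lambda$ is $(\alpha-\mu)[\lambda_i\lambda_j(I-\theta\theta^T)V\theta]_\Lambda$. Integrating by parts on the sphere, one monomial of $A$ at a time, gives $\mathbb E[B-mA]_\Lambda=-(\alpha-\mu)\mathbb E[K]_\Lambda$. Thus

$$
p-r=2(\alpha-\mu)D/m. \tag{6}
$$

Next apply Lemma 2.2 to the list $\Lambda^{1/2}S$. This replaces $A,B,K$ by $\mu A,\alpha B,\mu\alpha K$. Dividing by $8\mu$ and averaging over $\theta$, we obtain

$$
2\mu\,\partial_\mu p+\alpha\,\partial_\alpha p-\alpha D+p+\mathcal E=o(1), \tag{7}
$$

where, with the weights $w_{ij}$ of $\Lambda^{1/2}S$,

$$
\mathcal E=\frac18\,\mathbb E\sum_{i<j}w_{ij}\langle\theta,v_{ij}\rangle^2\,v_{ij}^T\Lambda v_{ij}\ge0 .
$$

Lemma 2.1 says that $\partial_\alpha p\ge-D$. Hence

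$$
\partial_\mu p\le\frac{\alpha D}{\mu}-\frac p{2\mu}+o(1),\qquad \partial_\mu r\ge-\frac Dm. \tag{8}
$$

For fixed $\alpha$, (6) and (8) form a closed system of differential inequalities in $\mu$. The key observation is that the mean length of a single vector solves this system with equality.

To see this, let $G^0(\alpha,\mu)=\mathbb E\|\Lambda^{1/2}u\|$ for a fixed unit vector $u$. This is proportional to $\mathbb E\|\Lambda^{1/2}z\|$. Since $\sqrt x$ is proportional to $\int_0^\infty(1-e^{-\xi x/2})\xi^{-3/2}d\xi$, we have

$$
G^0\ \propto\ \int_0^\infty(1-J)\,\xi^{-3/2}\,d\xi,\qquad J=(1+\xi\mu)^{-1/2}(1+\xi\alpha)^{-m/2}.
$$

Up to a common positive constant, $\partial_\mu G^0$ and $\partial_\alpha G^0/m$ are the first two of

$$
p^0=\int_0^\infty\frac{J\xi^{-1/2}}{1+\xi\mu}d\xi,\qquad r^0=\int_0^\infty\frac{J\xi^{-1/2}}{1+\xi\alpha}d\xi,\qquad D^0=\frac m2\int_0^\infty\frac{J\xi^{1/2}\,d\xi}{(1+\xi\mu)(1+\xi\alpha)} .
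$$

These positive functions satisfy

$$
p^0-r^0=\frac{2(\alpha-\mu)D^0}m,\qquad \partial_\mu r^0=-\frac{D^0}m,\qquad \partial_\mu p^0=\frac{\alpha D^0}\mu-\frac{p^0}{2\mu}. \tag{9}
$$

The first two identities are immediate. For the third, integrate the $\xi$-derivative of $\xi^{1/2}J/(1+\xi\mu)$ over $(0,\infty)$ to get $0=p^0/2+\mu\,\partial_\mu p^0-\alpha D^0$.

**Lemma 3.1** *Uniformly on compact subsets of $\{0<\mu\le\alpha\}$,*

$$
p-(p^0/r^0)\,r\ge-o(1),\qquad\text{and hence}\qquad p-r\ge-o(1).
$$

**Proof:** Let $Z=pr^0-rp^0$. For $\mu<\alpha$, (6) and (9) give

$$
Dr^0-D^0r=Dp^0-D^0p=\frac{mZ}{2(\alpha-\mu)} .
$$

Using (8), (9), and $p^0,r^0>0$, we find

$$
\partial_\mu Z\le\frac\alpha\mu(Dr^0-D^0r)-\frac Z{2\mu}+\frac{Dp^0-D^0p}{m}+o(1)=\Big(\frac{m-1}{2\mu}+\frac N{2(\alpha-\mu)}\Big)Z+o(1).
$$

Put $\omega(\mu)=(\alpha-\mu)^{N/2}\mu^{-(m-1)/2}$, so that $\partial_\mu(\omega Z)\le\omega\cdot o(1)$. The function $\omega$ is decreasing and vanishes at $\alpha$. Integrating from $\mu$ to $\alpha$ and dividing by $\omega(\mu)$ gives $Z\ge-o(1)$. At $\mu=\alpha$ we have $Z=0$. The second claim follows because $p^0\ge r^0$ and $r\ge0$. □

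### 3.2 The Compressive Classifier

Let $a_k$ be the mean length of a standard Gaussian vector in $\mathbb R^k$. Writing $z$ as its length times its direction shows that

$$
\kappa=\mathbb E\|\Phi u\|=a_M/a_N .
$$

For $M<N$, Jensen's inequality gives $\kappa<\sqrt{M/N}$.

**Theorem 3.2** *Let $1\le M<N$, and let $\Phi$ be an $M\times N$ random orthoprojector. For every list $S$ of equally likely signals,*

$$
\mathbb E\,P_E(\Phi S)\ \ge\ P_E(\kappa S)\ \ge\ P_E\big(\sqrt{M/N}\,S\big).
$$

**Proof:** Suppose first that $M=N-1$, so that $\kappa=G^0(1,0)=G^0(\kappa^2,\kappa^2)$. The function $G^0$ is continuous and strictly increasing in each variable. For each $0<\mu\le\kappa^2$ there is therefore a unique $\alpha(\mu)\in[\kappa^2,1]$ with $G^0(\alpha(\mu),\mu)=\kappa$. This curve is smooth, has slope $-p^0/(mr^0)$, and tends to $1$ as $\mu\to0$. By Lemma 3.1,

$$
\frac d{d\mu}G(\alpha(\mu),\mu)=p-(p^0/r^0)\,r\ge-o(1).
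$$

Integrate over $[\epsilon,\kappa^2]$, let $\beta\to\infty$, and then let $\epsilon\to0$. This gives $G_\infty(1,0)\le G_\infty(\kappa^2,\kappa^2)$, which is the first inequality.

For general $M$, write $\Phi$ as a product of independent random orthoprojectors that each remove one dimension. Apply the case just proved conditionally, starting with the last projection. The factors $a_{k-1}/a_k$ multiply to $a_M/a_N$. The second inequality is monotonicity in the scale. □

Neither the constant nor the assumption on the prior can be improved.

**Proposition 3.3** *Let $1\le M<N$.*

*(a) If $S$ has two distinct points and $0\le\kappa'<\kappa$, then $\mathbb E P_E(\epsilon\Phi S)<P_E(\epsilon\kappa'S)$ for all small $\epsilon>0$.*

*(b) For two signals with priors $\eta_1>\eta_2>0$ at a sufficiently small positive distance, the mean Bayes error after projection is strictly smaller than the $M/N$ rule predicts.*

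**Proof:** (a) By (1), $nP_C(\epsilon S)=1+\epsilon\,\mathbb E\max_i\langle s_i,z\rangle+O(\epsilon^2)$, and the coefficient of $\epsilon$ is positive. If $z'$ is standard Gaussian in $\mathbb R^M$, then $\Phi^Tz'$ is rotation invariant with mean length $a_M$. Projection therefore multiplies the mean of this coefficient by exactly $\kappa$.

(b) At distance $\delta$ the success probability is $\eta_1+g(\delta)$, where $g(\delta)=\mathbb E(\eta_2e^{\delta\zeta-\delta^2/2}-\eta_1)_+$ and $\zeta\sim\mathcal N(0,1)$. The Gaussian tail gives $\delta^2\log g(\delta)\to-\frac12\log^2(\eta_1/\eta_2)$ as $\delta\to0$. Fix $a\in(\sqrt{M/N},1)$. For small $\delta$,

$$
\mathbb E\,g(\delta\|\Phi u\|)\ge\Pr(\|\Phi u\|\ge a)\,g(a\delta)>g\big(\delta\sqrt{M/N}\big).\qquad\square
$$

### 3.3 Other Measurement Models

Theorem 3.2 has three quick consequences.

First, no universal measurement scheme can beat the rule. Let $\Psi$ be any random $M\times N$ matrix, such as a Bernoulli matrix. Observing $\Psi(s_i+z)$ is at most as informative as observing the projection onto an $M$-dimensional subspace containing the rows of $\Psi$. Averaging over a Haar rotation of $S$ makes that subspace uniform. Thus every $S$ has a rotated copy on which the mean error under $\Psi$ is at least $P_E(\kappa S)$.

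Second, the result covers noise added after measurement. Let $S\subset\mathbb R^d$, pad the signals with zeros, apply the theorem to $\sqrt N S$, and let $N\to\infty$. The first $d$ columns of $\sqrt N\Phi$ converge in law to an $M\times d$ matrix $\Gamma$ of independent standard Gaussians, and $\sqrt N\kappa\to a_M$. Hence

$$
\mathbb E\,P_E(\Gamma S)\ge P_E(a_MS). \tag{10}
$$

Gaussian matrix fading known at the receiver is therefore never better than the constant gain $a_M$, for any constellation in any dimension.

Third, for a compact set $T$, let $W(T)=\mathbb E\sup_{s\in T}e^{\langle s,z\rangle-\|s\|^2/2}$ be its Wills functional in the Gaussian normalization [6, 7]. Exhausting a countable dense subset of $T$ by finite sets gives

$$
\mathbb E\,W(\Phi T)\le W(\kappa T). \tag{11}
$$

## 4 Accuracy of the Rule

### 4.1 Sensitivity to the SNR

To bound the error of the rule, we need to know how quickly performance can change with the SNR. The following estimates depend only on the number of signals.

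**Lemma 4.1** *For every $S$ and every $\beta\ge2$, writing $\delta=\|v_{ij}\|$,*

$$
\delta^2w_{ij}\le4\delta e^{-\delta^2/64}, \tag{12}
$$

$$
0\le\partial_tF(e^{t/2}S)\le C\sqrt L,\qquad \partial_t^2F(e^{t/2}S)\le CL^{3/2}+o(1). \tag{13}
$$

**Proof:** We may take $t=0$ and assume that not all signals coincide. Regard $X$ and $\pi$ as functions of $x\in\mathbb R^N$, and put

$$
\gamma(x)=\varphi(x)f(X(x)),\qquad \hat s=\sum_i\pi_is_i,\qquad \widehat V=V(\pi).
$$

Direct computation gives

$$
\nabla\gamma=-\gamma\,(x-\hat s),\qquad\nabla\hat s=\beta\widehat V,\qquad \gamma\pi_i=\tfrac1n\varphi(x-s_i)\,\pi_i^{1-1/\beta}\le\tfrac1n\varphi(x-s_i).
$$

Define the measure $d\nu=(\beta-1)\gamma\operatorname{tr}\widehat V\,dx$. Its total mass is $|\nu|=-[\operatorname{tr}V]=2\,\partial_tF$. Let $s_\iota$, with $\iota=\iota(x)$, be a signal nearest to $x$. Let $\rho(x)=\max_u|\langle x-s_\iota,u\rangle|$, where $u$ ranges over the at most $n^2/2$ unit vectors $v_{jk}/\|v_{jk}\|$ with $j<k$ and $v_{jk}\neq0$.

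*Step 1: tails.* Fix $i,j$ with $\delta>0$, and let $\zeta=\langle x-s_i,s_j-s_i\rangle/\delta$. Where $x$ is nearer to $s_i$ than to $s_j$, we have $\pi_j\le e^{-\beta\delta|\zeta-\delta/2|}$. Splitting at $|\zeta-\delta/2|=\delta/4$ shows that

$$
\int\beta\delta^2e^{-\beta\delta|\zeta-\delta/2|}e^{-\zeta^2/4}\,d\zeta\le4\delta e^{-\delta^2/64}. \tag{14}
$$

Applying this to $w_{ij}=(\beta-1)\int\gamma\pi_i\pi_j$ on each side of the bisector proves (12).

On $\{\iota=i\}$ we have $\gamma\le\varphi(x-s_i)$ and $\operatorname{tr}\widehat V\le\sum_j\pi_j\|v_{ij}\|^2$. In the $j$th term, use $\rho^2/8\le\zeta^2/4+\rho'^2/4$, where $\rho'$ is the same maximum for the component of $x-s_i$ orthogonal to $v_{ij}$. Under $\varphi(x-s_i)$, the variable $\rho'$ is independent of $\zeta$ and satisfies $\mathbb Ee^{\rho'^2/4}\le n^2$. So (14) gives $\int e^{\rho^2/8}d\nu\le Cn^4$. Since $\rho^2\le32L+8n^{-4}e^{\rho^2/8}$,

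$$
\int\rho^2\,d\nu\le32L\,|\nu|+C. \tag{15}
$$

*Step 2: the first derivative.* Let $b(x)=\mathbb E\,s_{\iota(x+z')}$, with $z'$ standard Gaussian. This field is smooth and bounded, with bounded derivative. The identity $\int\operatorname{div}(\gamma(b-\hat s))=0$ rearranges to

$$
|\nu|=\sum_i\int\gamma\pi_i\big(\operatorname{div}b-\langle x-s_i,b-s_i\rangle\big)\,dx\le\frac1n\sum_i\mathbb E\big|\operatorname{div}g_i-\langle z,g_i\rangle\big|,
$$

where $g_i(z)=b(s_i+z)-s_i$. Gaussian integration by parts gives the standard identity (see [8])

$$
\mathbb E(\operatorname{div}g_i-\langle z,g_i\rangle)^2=\mathbb E\|g_i\|^2+\mathbb E\operatorname{tr}\big((\nabla g_i)^2\big).
$$

The right side is at most $\mathbb E(\|g_i\|^2+\|\nabla g_i\|_{\rm F}^2)$. By Bessel's inequality for the orthonormal functions $1,z_1',\dots,z_N'$, this is at most $\mathbb E\|s_{\iota(s_i+\sqrt2z)}-s_i\|^2$.

If $s_j\ne s_i$ is nearest to $s_i+\sqrt2z$, then $\|v_{ij}\|\le2\sqrt2\,|\langle z,v_{ij}\rangle|/\|v_{ij}\|$. The largest of $n$ squared standard Gaussians has mean at most $CL$. Hence $|\nu|\le C\sqrt L$.

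*Step 3: the second derivative.* Let $e_2(V)=\frac12((\operatorname{tr}V)^2-\operatorname{tr}(V^2))$, the sum of the principal $2\times2$ minors. Summing (4) over an orthonormal basis gives

$$
[(\operatorname{tr}V)^2]\le[e_2(V)]+[\operatorname{tr}V]+o(1).
$$

By (3), $\partial_t^2F=\frac12|\nu|+\frac14[(\operatorname{tr}V)^2]$. It therefore suffices to prove $[e_2(V)]\le CL^{3/2}$. By Lemma 2.1 and (2),

$$
[e_2(V)]=(\beta-1)(2\beta-1)\int\gamma\,e_2(\widehat V).
$$

Let $R=(\operatorname{tr}\widehat V)I-\widehat V$. This matrix field is divergence free, because $\widehat V$ is a Hessian. Let $\hat s_1$ and $\widehat V_1$ denote $\hat s$ and $\widehat V$ at $\beta=1$. From $\int\operatorname{div}(\gamma R(\hat s-\hat s_1))=0$ we get

$$
2\beta\int\gamma\,e_2(\widehat V)=\int\gamma\Big(\operatorname{tr}(R\widehat V_1)+\langle x-\hat s,R(\hat s-\hat s_1)\rangle\Big). \tag{16}
$$

Put $Y=\rho^2+L$ and $d^2=\sum_j\pi_j\|s_j-s_\iota\|^2$. For every $\beta\ge1$,

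$$
\tfrac12d^2-\rho d\le\sum_j\pi_j(X_\iota-X_j)=\frac1\beta\sum_j\pi_j\log\frac{\pi_\iota}{\pi_j}\le L,
$$

so $d^2\le4Y$. It follows that $\operatorname{tr}\widehat V_1\le4Y$ and $\|\hat s-\hat s_1\|\le4\sqrt Y$, and that $|\langle x-\hat s,v_{jk}\rangle|\le3\sqrt Y\|v_{jk}\|$ for all $j,k$. Expanding $\hat s$ and $\hat s_1$ about $s_\iota$, and $\widehat V$ over pairs, gives

$$
|\langle x-\hat s,\hat s-\hat s_1\rangle|\le12Y,\qquad|\langle x-\hat s,\widehat V(\hat s-\hat s_1)\rangle|\le12Y\operatorname{tr}\widehat V .
$$

The parenthesis in (16) is thus at most $28Y\operatorname{tr}\widehat V$. By (15) and Step 2, $[e_2(V)]\le28\int Y\,d\nu\le CL^{3/2}$. □

### 4.2 The Number of Measurements

In Section 3 we discarded the nonnegative terms in (7). Estimating them instead gives a bound in the opposite direction.

**Theorem 4.2** *Let $1\le M<N$, and let $\Phi$ be an $M\times N$ random orthoprojector. For every list $S$ of $n$ equally likely signals,*

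$$
0\le\mathbb E\,P_E(\Phi S)-P_E\big(\sqrt{M/N}\,S\big)\le C\,\frac{(\log n)^{3/2}}M .
$$

**Proof:** The lower bound is Theorem 3.2. For the upper bound we may assume $M\ge8(1+64L)$, since otherwise it is trivial. Define the averaging operator

$$
\mathcal Tg(t)=\int_0^\infty g(t+8\xi/M)\,e^{-\xi}\,d\xi .
$$

We first treat one step, from an arbitrary dimension $N>M$ to $m=N-1$. With $\tau=e^t$, let

$$
\ell_\infty(t)=G_\infty(\tau,\tau)-G_\infty(\tau N/m,0).
$$

We claim that

$$
\mathcal T\ell_\infty\le\frac{CL^{3/2}}{Nm}. \tag{17}
$$

Use coordinates $(t,y)$ with $\mu=\tau y$ and $\alpha=\tau(N-y)/m$, where $0<y\le1$. Put $\bar p=\tau p$ and $h=\partial_yG=\tau(p-r)$. Lemma 3.1 gives $h\ge-o(1)$, and the chain rule gives

$$
\bar p=\frac{\partial_tG}N+\Big(1-\frac yN\Big)h,\qquad N\tau^2\partial_\mu p=\partial_t\bar p-\bar p+(N-y)\partial_y\bar p. \tag{18}
$$

Equations (6) and (7) become

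$$
\frac m2h=\frac{N(1-y)}{N-y}\,\tau\alpha D,\qquad\tau\alpha D=y\tau^2\partial_\mu p+\partial_t\bar p+\tau\mathcal E+o(1).
$$

Substituting the second identity in (18) and dropping a nonpositive multiple of $\bar p$, we obtain

$$
\frac m2h\le y(1-y)\,\partial_y\bar p+c(y)\,\partial_t\bar p+\tau\mathcal E+o(1),\qquad c(y)=\frac{(1-y)(N+y)}{N-y}\in[0,1]. \tag{19}
$$

To bound $\tau\mathcal E$, write $\delta^2=v_{ij}^T\Lambda v_{ij}$. Pairs with $\delta^2\le256L$ contribute at most $64L\bar p$. For any other pair, (12) gives $w_{ij}\delta^4\le Cn^{-2}$. With $\chi=\langle\theta,v_{ij}\rangle/\|v_{ij}\|$, the inequality $\alpha\ge\tau$ gives $\tau\langle\theta,v_{ij}\rangle^2\le\delta^2\chi^2/(1-\chi^2)$. Since $\mathbb E\,\chi^2/(1-\chi^2)=1/(N-3)$,

$$
\tau\mathcal E\le64L\bar p+C/N .
$$

Now integrate (19) over $y\in[\epsilon,1]$. Set

$$
\ell=\int_\epsilon^1h\,dy,\qquad \ell_1=\int_\epsilon^1c(y)(1-y/N)\,h\,dy,
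$$

so that $-o(1)\le\ell_1\le\ell+o(1)$ and $\ell\le1+o(1)$. Integration by parts gives $\int y(1-y)\partial_y\bar p\le\int\bar p$. The bounds (13) apply to $\partial_tG$ and $\partial_t^2G$. Together with the first identity in (18), they yield

$$
\frac m2\,\ell\le(1+64L)\,\ell+\partial_t\ell_1+\frac{CL^{3/2}}N+o(1).
$$

Evaluate this at $t+8\xi/M$ and integrate against $e^{-\xi}$ over $[0,U]$. After integration by parts, the term $\partial_t\ell_1$ contributes at most

$$
\frac M8\Big(e^{-U}+\int_0^U\ell\,e^{-\xi}\,d\xi\Big)+o(1).
$$

Since $1+64L\le M/8$ and $M\le m$, the terms containing $\ell$ can be absorbed on the left, leaving a coefficient of at least $m/4$. Letting $\beta\to\infty$, $\epsilon\to0$, and $U\to\infty$, in that order, proves (17).

Finally, let $\Phi_k$ be a random orthoprojector from $\mathbb R^N$ to $\mathbb R^k$, and let $g_k(t)=\mathbb EP_C(\sqrt{e^t/k}\,\Phi_kS)$. Applying (17) in dimension $k$ to $\Phi_kS/\sqrt k$ gives

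$$
\mathcal Tg_k-\mathcal Tg_{k-1}\le\frac{CL^{3/2}}{k(k-1)}.
$$

Summing over $M<k\le N$ gives $\mathcal Tg_N-\mathcal Tg_M\le CL^{3/2}/M$. Monotonicity gives $g_N\le\mathcal Tg_N$. By (13), $g_M$ is $C\sqrt L$-Lipschitz, so $\mathcal Tg_M\le g_M+C\sqrt L/M$. Taking $e^t=M$ completes the proof. □

Orthogonal signals show that the exponent $3/2$ cannot be lowered.

**Theorem 4.3** *Let $n\to\infty$, with $N\ge n$ and $1\le M=o((\log n)^{3/2})$. There are lists $S$ of $n$ orthogonal signals of equal energy such that*

$$
P_E\big(\sqrt{M/N}\,S\big)\to0\qquad\text{and}\qquad\mathbb E\,P_E(\Phi S)\to1 .
$$

**Proof:** Let $\omega=L^{3/2}/(M+2L)$, so that $\omega\to\infty$ and $\omega\le\sqrt L$. Put $E_0=(\sqrt{2L}+\sqrt\omega)^2=O(L)$, and let $s_i$ be $\sqrt{E_0N/M}$ times the $i$th coordinate vector.

Under the rule, an error on signal $i$ requires $z_i\le-\sqrt\omega$ or $\max_{j\le n}z_j\ge\sqrt{2L}$. Both probabilities tend to zero.

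For the compressed problem, let $x=\Phi s_i$ and $a=E_0/M$, and let $q$ be the density of $\mathcal N(0,(1+a)I_M)$. With $z$ now standard Gaussian in $\mathbb R^M$, set

$$
\mathcal I=\log\frac{\varphi(z)}{q(x+z)}=\frac M2\log(1+a)+\frac{\|x\|^2+2\langle x,z\rangle-a\|z\|^2}{2(1+a)} .
$$

Since decision regions are disjoint, for every $\Delta>0$ we have the bound of [9],

$$
\mathbb EP_C(\Phi S)\le\Pr(\mathcal I>L-\Delta)+e^{-\Delta}.
$$

The variable $M\|x\|^2/(NE_0)$ has the $\mathrm{Beta}(\frac M2,\frac{N-M}2)$ law, so $\|x\|^2$ has mean $Ma$ and variance at most $2Ma^2$. The three terms in the numerator above are uncorrelated. Hence $\operatorname{Var}\mathcal I\le E_0$. Using $\log(1+a)\le a-a^2/(2+2a)$ and $E_0\ge2L$,

$$
\mathbb E\,\mathcal I=\frac M2\log(1+a)\le\frac{E_0}2-\frac{E_0^2}{4(M+E_0)}\le L+\sqrt{2L\omega}+\frac\omega2-\omega\sqrt L .
$$

Thus $(L-\mathbb E\,\mathcal I)/\sqrt L\to\infty$. Take $\Delta=(L-\mathbb E\,\mathcal I)/2$ and apply Chebyshev's inequality. □

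When $\log n\ll M\ll(\log n)^{3/2}$, the JL lemma applies to this example. With probability tending to one, every distance is multiplied by $(1+o(1))\sqrt{M/N}$. The rule then predicts near-certain success, while the classifier fails with probability tending to one.

## 5 Related Work

The closest work is [1] and its journal sequel [10], which bounds the classification error from above using a stable embedding, the minimum distance, and a union bound. The smashed filter [11] carries the same approach to manifolds. The $M/N$ loss is also known as noise folding [12]. Reboredo et al. [13] count the measurements needed to classify Gaussian mixtures as the noise vanishes. Sao [14] computes the mean Fisher information retained by a projection, and shows that the JL property need not preserve neighbor rankings. We know of no earlier comparison of the two error probabilities for arbitrary signal sets without a distortion factor.

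Loyka, Kostina, and Gagnon [3, 4] show that scalar fading cannot lower the error rate in one or two dimensions, with an extension to higher dimensions at high SNR. They also bound SNR derivatives in terms of the dimension. Inequality (10) holds for matrix fading in every dimension and at every SNR, and Lemma 4.1 does not involve the dimension. For mutual information, the optimism of the $M/N$ rule follows from concavity in $\Phi^T\Phi$ (see [15]). No such concavity is available for $P_C$.

For convex bodies, (11) follows from Kubota's formula for intrinsic volumes [16]. The new case is that of nonconvex sets, which includes all nontrivial finite signal sets. Mourtada [7] proved that the Wills functional of a general set does not increase under contractions. Combined with the JL lemma, this compares $\Phi S$ with $(1\pm\epsilon)\sqrt{M/N}\,S$, for $\epsilon$ of order $\sqrt{L/M}$. On one side, Theorem 3.2 replaces this by the optimal factor $\kappa$, whatever the size of $S$.

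Several of our tools are borrowed. Gaussian differentiation of a smoothed maximum is standard [5, 17]. The use of a determinant expansion with nonnegative coefficients in Lemma 2.1 resembles a step in Royen's proof of the Gaussian correlation inequality [18]. Theorem 4.3 is a standard channel-coding converse [9], included to show that the threshold in Theorem 4.2 is sharp.

## 6 Conclusion

For equally likely signals, a random projection is on average at least as harmful as a uniform compaction by its mean shrinkage factor. The $M/N$ rule is therefore always a lower bound on the mean error. It becomes accurate for all signal sets once $M\gg(\log n)^{3/2}$, and below that threshold it can fail completely.

Two questions remain open. We have not shown that the rate $(\log n)^{3/2}/M$ is attained throughout the range above the threshold. We also do not know whether Theorem 3.2 extends from orthoprojectors to randomly rotated matrices with arbitrary singular values.

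## References

[1] M. A. Davenport, M. B. Wakin, and R. G. Baraniuk, "Detection and estimation with compressive measurements," Tech. Rep. TREE 0610, Rice University, 2006.

[2] W. B. Johnson and J. Lindenstrauss, "Extensions of Lipschitz mappings into a Hilbert space," *Contemp. Math.*, vol. 26, 1984.

[3] S. Loyka, V. Kostina, and F. Gagnon, "Error rates of the maximum-likelihood detector for arbitrary constellations: Convex/concave behavior and applications," arXiv:0911.3921, 2009.

[4] S. Loyka, V. Kostina, and F. Gagnon, "On convexity of error rates in digital communications," arXiv:1304.8102, 2013.

[5] R. Price, "A useful theorem for nonlinear devices having Gaussian inputs," *IRE Trans. Inform. Theory*, vol. 4, 1958.

[6] R. A. Vitale, "The Wills functional and Gaussian processes," *Ann. Probab.*, vol. 24, 1996.

[7] J. Mourtada, "Universal coding, intrinsic volumes, and metric complexity," arXiv:2303.07279, 2023.

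[8] P. C. Bellec and C.-H. Zhang, "Second-order Stein: SURE for SURE and other applications in high-dimensional inference," *Ann. Statist.*, vol. 49, 2021.

[9] S. Verdú and T. S. Han, "A general formula for channel capacity," *IEEE Trans. Inform. Theory*, vol. 40, 1994.

[10] M. A. Davenport, P. T. Boufounos, M. B. Wakin, and R. G. Baraniuk, "Signal processing with compressive measurements," *IEEE J. Sel. Topics Signal Process.*, vol. 4, 2010.

[11] M. A. Davenport, M. F. Duarte, M. B. Wakin, J. N. Laska, D. Takhar, K. F. Kelly, and R. G. Baraniuk, "The smashed filter for compressive classification and target recognition," in *Proc. SPIE Computational Imaging V*, 2007.

[12] E. Arias-Castro and Y. C. Eldar, "Noise folding in compressed sensing," *IEEE Signal Process. Lett.*, vol. 18, 2011.

[13] H. Reboredo, F. Renna, R. Calderbank, and M. R. D. Rodrigues, "Bounds on the number of measurements for reliable compressive classification," *IEEE Trans. Signal Process.*, vol. 64, 2016.

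[14] P. Sao, "Exact limits of random projections for preserving geometry: Distance recovery, nearest-neighbor rankings, and covariance shape in Gaussian models," arXiv:2609.02155, 2026.

[15] M. Payaró and D. P. Palomar, "Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels," *IEEE Trans. Inform. Theory*, vol. 55, 2009.

[16] R. Schneider, *Convex Bodies: The Brunn-Minkowski Theory*, 2nd ed., Cambridge University Press, 2014.

[17] S. Chatterjee, "An error bound in the Sudakov-Fernique inequality," Preprint, 2005.

[18] T. Royen, "A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions," *Far East J. Theor. Stat.*, vol. 48, 2014.
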